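# Deep Trained Transformers Learn Linear Models In-Context Under Every Covariate Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer transformer trained on linear regression prompts stores the inverse covariance of its training inputs in its weights. It therefore fails when the covariate distribution changes, even on prompts that least squares solves exactly. This raises the question of whether gradient-based training can give a transformer a learning algorithm that works beyond the distribution it was trained on.

We prove that it can. We train all key, query, value and projection matrices of a deep softmax attention network on the error of its final prediction, from an explicit data-independent initialization. The training distribution may be any bounded, symmetric, nondegenerate distribution over prompts, and $O(d)$ sequences from a single Gaussian suffice. With polynomial depth, prompt length and training time, the network becomes a distribution-free agnostic learner of linear models. It needs $O(d/\varepsilon)$ examples for excess risk $\varepsilon$, and it tolerates covariates exponentially larger than any it has seen. The reason is that the loss of the deep network is approximately a convex function of the sum of its key-query matrices, with no finite minimizer. We also show that depth alone is not enough: for linear attention, the sign of one block of the initialization decides whether training memorizes the covariance.

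## 1 Introduction

Transformers trained on random regression problems can solve a new problem from the examples in their prompt, with predictions that resemble least squares [GTLV22]. This ability is called *in-context learning*. It is often described as learning a learning algorithm from data.

Zhang, Frei and Bartlett [ZFB24] showed the limits of that description. For one linear self-attention layer trained on long prompts with covariates from $\mathsf N(0,\Lambda)$, gradient flow finds the predictor
$$\hat y_{\rm query}\approx x_{\rm query}^\top\Lambda^{-1}\Big(\frac1M\sum_{i=1}^M y_ix_i\Big).$$
If the test covariance is $c\Lambda$, this prediction is wrong by the factor $c$. Training on random covariances does not repair it. They compared their guarantee to distribution-specific PAC learning, and left open the behavior of deep nonlinear transformers and of training with finite stochastic steps.

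We ask whether a trained transformer can satisfy a *distribution-free* guarantee, with one set of weights working for all covariate distributions. Our contributions are as follows.

- We determine the training trajectory of a deep softmax attention network with untied layers, for gradient flow and for stochastic gradient descent (SGD). Every layer learns a multiple of one matrix $B_t$, which follows a convex gradient flow. To leading order $B_t=(3t\Omega)^{1/3}$, where $\Omega$ is the second moment of the training *tasks*. The training covariance drops out.
- We give a formula for the trained network on every prompt in a large range. If the initial key scale grows geometrically across layers, depth polynomial in $\log\bar R$ suffices for covariates of norm $\bar R$.
- We deduce that the trained network is a distribution-free agnostic learner of linear models.
- We exhibit a phase transition in the initialization of deep linear attention. On one side the trained network is robust to rescaled covariates. On the other it reproduces the one-layer failure, even at infinite depth.

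Our guarantees concern a finite training horizon, which grows polynomially with the depth and the prompt length. We make no claim about infinite training time at a fixed depth.

## 2 Additional Related Work

The closest guarantees under covariate shift concern linear attention with shared weights. Gatmiry et al. [Gat+24a] analyze a looped network on Gaussian data, and show that its optimum tolerates test covariances between $\zeta\Lambda$ and $(2-\zeta)\Lambda$. Huang, Wang and Lee [HWL25] obtain a similar window by supervising intermediate gradient steps. Xue et al. [Xue+26] show that training with more iterations can improve performance under shift.

For untied linear attention, [Gat+24b] construct global minimizers that fail under tiny shifts. They also show that condition number $\kappa$ requires $\Omega(\log\kappa)$ layers, and $\Omega(\sqrt\kappa)$ layers if the covariates are not updated. Bordelon, Letey and Pehlevan [BLP25] solve a reduced model of deep linear attention. They find that training to convergence on a fixed covariance is brittle, and that randomly rotating the covariance yields a generic algorithm. The case $p=0$ of our equation (D.1) is their infinite-depth dynamics. Barnfield, Sen and Sur [BSS26] show that one softmax layer fails in a model with a random spectrum. They prove that a deep linear cross-attention network with one or two trained scalars succeeds on that model.

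We are not aware of an earlier theorem in which training on one covariate distribution yields a transformer that learns under all of them.

Several of our ingredients are known.

- Layers that transform covariates along with labels appear in the GD++ algorithm of [Osw+23]. Their relation to second-order methods is studied in [FCJS24, VOSG24, LGDS25].
- Attention scores that ignore the labels are a standard ansatz [ACDS23, ZFB24].
- Value-projection products near $-I$ were observed in trained vision transformers, and proposed as an initialization, in [TK23].
- For fixed weights, [GLPR23] prove that the value matrix $-I$ collapses the tokens, and [CACP25] derive the quadratic differential equation for the covariance of Gaussian tokens.
- Our limiting predictor is that of Vovk [Vov01] and Azoury and Warmuth [AW01]. We bound its risk by the leave-one-out method of [FW02]; see also [MVZ22].

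Our contribution is to show that training finds this predictor, whichever admissible training distribution is used.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A $d\times d$ matrix is identified with the $(d+1)\times(d+1)$ matrix obtained by adding a zero last row and column.

Let $E$ have columns $e_i=(x_i,y_i)\in\mathbb R^{d+1}$ for $i\le n$. Its first $d$ rows form $X$, its last row is $y$, and its mean column is $\mu$. A tilde denotes centering, so $\tilde E=EP$ with $P=I_n-\mathbf 1\mathbf 1^\top/n$. The token covariance and the least-squares slope are
$$Z=\frac1n\tilde E\tilde E^\top=\begin{pmatrix}\Sigma&\alpha\\ \alpha^\top&Z_{yy}\end{pmatrix},\qquad \hat w=\Sigma^{+}\alpha .$$

### 3.1 Distribution-free in-context learning

A prompt of length $M$ consists of $M$ labeled examples and a query $x_{M+1}$.

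**Definition 3.1.** A model is an *$(\varepsilon,M,\bar R)$ distribution-free in-context learner of linear models* if the following holds. Let $\mathcal D$ be any distribution on $\{\|x\|\le\bar R\}\times[-1,1]$. Let $f(x)=a+\langle w,x\rangle$ satisfy $\|w\|\le1$ and $|f(x)|\le1$ almost surely. Then, on $M+1$ independent draws from $\mathcal D$,
$$\mathbb E(\hat y_{\rm query}-y_{M+1})^2\le\mathbb E_{\mathcal D}(f(x)-y)^2+\varepsilon .$$

Nothing is assumed about the conditioning of the covariates or about how the labels depend on them.

### 3.2 Deep self-attention networks

We stack $L$ copies of the softmax module described in [ZFB24]. The input $E_0$ has columns $(x_1,y_1),\dots,(x_M,y_M),(x_{M+1},0)$, and
$$E_\ell=E_{\ell-1}+W^P_\ell W^V_\ell E_{\ell-1}\,\mathrm{softmax}\big((W^K_\ell E_{\ell-1})^\top W^Q_\ell E_{\ell-1}\big).\tag{3.1}$$
The softmax acts on columns, and all weights are $(d+1)\times(d+1)$ matrices. With the sign convention of [Osw+23, ACDS23], the prediction is $\hat y_{\rm query}=-[E_L]_{d+1,M+1}$.

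We collect the $4L$ matrices in $\theta$. The network depends on them through
$$A_\ell=(W^K_\ell)^\top W^Q_\ell,\qquad V_\ell=W^P_\ell W^V_\ell .$$

### 3.3 Training procedure

A training prompt is a random sequence $(x_i,y_i)_{i\le N+1}$ whose last label is hidden. Below, $\Sigma$, $\alpha$ and $\hat w$ are computed from the full sequence.

**Assumption 3.2 (Training distribution).** The sequence is exchangeable, and its law is unchanged when all labels change sign. Almost surely $\|x_i\|\le R$ and $|y_i|\le R$. For some $\gamma>0$,
$$\mathbb E\big[\lambda_{\min}(\Sigma)^2\,\hat w\hat w^\top\big]\succeq\gamma I_d .$$

The covariate distribution may be fixed or may vary across prompts, and the labels may be noisy or nonlinear. Any finite training set has the two symmetries once we shuffle its sequences and flip their label signs at random.

For example, draw $m$ sequences from the model of [ZFB24], in which $x_i\sim\mathsf N(0,\Lambda)$, $y_i=\langle w,x_i\rangle$ and $w\sim\mathsf N(0,I_d)$. Let $m$ and $N$ exceed a large constant times $d$. By standard covariance concentration [Ver18, Chapter 4], with probability $0.99$ every sequence has $\Sigma\succeq\Lambda/2$, the tasks have empirical second moment at least $I_d/2$, and $R\le\mathrm{poly}(d,\|\Lambda\|,\log mN)$. The assumption then holds with $\gamma=\lambda_{\min}(\Lambda)^2/8$.

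**Assumption 3.3 (Initialization).** For a parameter $\beta\ge0$, let $\kappa_\ell=e^{\beta\ell/(2L)}$ and
$$W^V_\ell=I_{d+1},\qquad W^P_\ell=-I_{d+1},\qquad W^K_\ell=\kappa_\ell\begin{pmatrix}I_d&0\\0&0\end{pmatrix},\qquad W^Q_\ell=0 .$$

The initial network outputs the average of the label row. All layers start out equal when $\beta=0$, and we need $\beta>0$ only for exponentially large shifts. Put $\nu=\sum_\ell\kappa_\ell^2$ and $\omega_\ell=\kappa_\ell^2/\nu$. Comparing the sum with an integral gives $1/\nu\le\omega_\ell\le(1+\beta)/L$.

We train every entry of $\theta$ by gradient flow:
$$\frac{d\theta}{dt}=-\frac1{2\nu}\nabla\mathcal L(\theta),\qquad \mathcal L(\theta)=\frac12\,\mathbb E(\hat y_{\rm query}-y_{N+1})^2 .\tag{3.2}$$
The factor $1/(2\nu)$ only sets the unit of time.

We also consider SGD with step size $\eta/(2\nu)$. Each step draws one sequence and averages the loss over that sequence and its label-flipped copy. Step $k$ corresponds to time $t=k\eta$.

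## 4 Main results

Section 4.1 describes the trained weights and the function they compute. Section 4.2 gives the distribution-free guarantee, and Section 4.3 examines the role of the initialization.

Fix any $K\ge\max\{2,d,R,\beta\}$, and let
$$\delta=L^{-1/2}+N^{-1/4},\qquad t_0=36dR^2/\gamma^2 .$$
There are absolute constants $C<C_0$ for which Theorems 4.1–4.3 hold under Assumptions 3.2 and 3.3, whenever $\delta\le K^{-C_0}$.

### 4.1 Trajectory of gradient flow and predictions on new prompts

For $B\succ0$, define the expected ridge objective of a training sequence,
$$F(B)=\mathbb E\min_{a,w}\Big\{\frac1{N+1}\sum_{i}(y_i-a-\langle w,x_i\rangle)^2+w^\top B^{-1}w\Big\}.$$
This extends to a smooth convex function near the positive semidefinite cone (Appendix A.1). Let $B_t$ be its gradient flow from $B_0=0$:
$$\dot B=-\nabla F(B)=\mathbb E[zz^\top],\qquad z=(I+\Sigma B)^{-1}\alpha .\tag{4.1}$$

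**Theorem 4.1 (Training dynamics).**

(a) For all $t\le K$ and all layers $\ell$, gradient flow satisfies
$$\Big\|A_\ell(t)-\frac{\omega_\ell}2B_t\Big\|+\|V_\ell(t)+I\|\le K^C\delta\,\omega_\ell .$$
With probability at least $0.99$, the same holds for SGD with $\eta\le\delta^2/\log L$.

(b) We have $\|B_t\|_F\le R\sqrt t$ for all $t$, and $\lambda_{\min}(B_t)\ge(\gamma t/R^4)^{1/3}$ for $t\ge t_0$.

(c) If $\Sigma$ is almost surely invertible and $\Omega=\mathbb E[\hat w\hat w^\top]$ is finite, then $t^{-1/3}B_t\to(3\Omega)^{1/3}$.

For noiseless linear tasks, $\hat w$ is the task vector. So while one layer converges to approximately $\Lambda^{-1}$, the matrix learned by the deep network diverges, and its leading term does not involve the covariate distribution.

Now take an arbitrary test prompt, with $n=M+1$ covariates forming the matrix $X$. Define
$$G=\frac1n\tilde X^\top B_t\tilde X,\qquad H=I_n-P(I_n+G)^{-1/2}.\tag{4.2}$$

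**Theorem 4.2 (Prediction on every prompt).** Let $t_0\le t\le K$. Suppose that the labels in the prompt are bounded by $K$ and that one of the following holds:

(i) all $\|x_i\|\le K$, and $M$ is arbitrary;

(ii) all $\|x_i\|\le e^{\beta/2}$, and $M\le K$.

Then the network at time $t$ satisfies
$$\Big|\hat y_{\rm query}-\sum_{j=1}^MH_{nj}\,y_j\Big|\le K^C\delta .$$

Let $H_\infty$ be the orthogonal projection onto the span of $\mathbf 1$ and the rows of $X$. If $\sigma$ is the smallest nonzero eigenvalue of the empirical covariance of the test covariates, then
$$\|H-H_\infty\|\le(1+\sigma\lambda_{\min}(B_t))^{-1/2}.$$
The predictor defined by $H_\infty$ fits least squares, with an intercept, to the prompt together with the point $(x_{M+1},0)$. It is the unregularized Vovk–Azoury–Warmuth predictor, and it is invariant under invertible affine maps of the covariates. Thus every training distribution satisfying Assumption 3.2 leads to the same limiting algorithm.

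### 4.2 Behavior of the trained transformer under distribution shifts

**Theorem 4.3 (Risk under every distribution).** Let $t_0\le t\le K$. Let $\mathcal D$ be any distribution with $|y|\le K$ whose prompts of length $M$ satisfy (i) or (ii) almost surely. Let $f(x)=a+\langle w,x\rangle$, and let $Y$ bound $|y|$ and $|f(x)|$ almost surely. Then
$$\mathbb E(\hat y_{\rm query}-y_{M+1})^2\le\mathbb E_{\mathcal D}(f(x)-y)^2+\frac{7(d+1)Y^2}{M+1}+2\|w\|^2\Big(\frac{R^4}{\gamma t}\Big)^{1/3}+K^C\delta .$$

Making each of the last three terms at most $\varepsilon/3$ gives our main conclusion.

**Corollary 4.4.** Given $\varepsilon\in(0,1)$ and $\bar R\ge1$, set
$$\beta=2\log\bar R,\qquad t=\max\Big\{t_0,\frac{216R^4}{\gamma\varepsilon^3}\Big\},\qquad M=\Big\lceil\frac{21(d+1)}{\varepsilon}\Big\rceil .$$
Suppose that $L$ and $N$ exceed a fixed polynomial in $d$, $R$, $1/\gamma$, $1/\varepsilon$ and $\log\bar R$. Then for every training distribution satisfying Assumption 3.2, the network at time $t$ is an $(\varepsilon,M,\bar R)$ distribution-free in-context learner of linear models.

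**Covariate shifts.** The bounds involve no distance between the training and test distributions. The test covariates may be translated, rotated, discrete or degenerate. They may also be exponentially larger and worse conditioned than the training covariates.

**Task shifts.** The test labels may depend on the covariates in any way, even if all training tasks were linear and noiseless.

**Query and length shifts.** Theorem 4.2 is deterministic, so it holds however the query is chosen. Case (i) covers all prompt lengths, including $M\gg N$.

### 4.3 The initialization decides whether the covariance is memorized

One might suspect that any very deep network, trained for a finite time, is robust in this way. The next result shows otherwise.

Replace the softmax in (3.1) by division by $n$, which gives linear attention. Train on the population loss of [ZFB24], with $x_i\sim\mathsf N(0,\Lambda)$, $\Lambda\succ0$ and $w\sim\mathsf N(0,I_d)$. Use Assumption 3.3 with $\beta=0$, except that
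$$W^P_\ell(0)=-\mathrm{diag}(pI_d,1),\qquad p\ge-\tfrac12 .$$
Test on prompts with $x_i\sim\mathsf N(0,c\Lambda)$ and $y_i=\langle w,x_i\rangle$.

**Theorem 4.5 (Phase transition).** Let $M,N\to\infty$, then $L\to\infty$, then $t\to\infty$. The training loss tends to zero for every $p\ge-1/2$, and
$$\hat y_{\rm query}\to\begin{cases}\langle w,x_{\rm query}\rangle&\text{if }p\ge0\text{ and }c>0,\\[2pt] \big(1-(1-c)^{1/(2|p|)}\big)\langle w,x_{\rm query}\rangle&\text{if }p<0\text{ and }0<c\le1.\end{cases}$$
For $p<0$, the sum $2\sum_\ell A_\ell$ converges to $\Lambda^{-1}/|p|$.

At $p=-1/2$ the limit is $c\langle w,x_{\rm query}\rangle$. This infinitely deep network makes exactly the error of the one-layer network in [ZFB24].

## 5 Proof ideas

From here until Appendix D, $O(a)$ denotes a quantity of norm at most $K^{C'}a$ for an absolute constant $C'$. A number is *small* if it is at most $K^{-C'}$ for a sufficiently large absolute constant $C'$.

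### 5.1 The layers commute on the covariance

When $V_\ell\approx-I$ and $A_\ell$ is small, layer $\ell$ changes the token covariance from $Z$ to approximately $Z-Z(A_\ell+A_\ell^\top)Z$. To first order this is the Riccati map
$$\mathcal R_S(Z)=(I+ZS)^{-1}Z,\qquad S=A_\ell+A_\ell^\top .$$
This map adds $S$ to $Z^{-1}$. Such maps commute, even when the matrices involved do not.

Call a real network *regular* if each $V^\circ_\ell=-I$ and each $A_\ell^\circ$ is a $d\times d$ matrix with $A^\circ_\ell+A_\ell^{\circ\top}\succeq0$ and $\|A^\circ_\ell\|\le K^3/L$. An *$r$-perturbation* of it has complex $d\times d$ matrices $A_\ell$ and complex block-diagonal matrices $V_\ell$, with blocks of sizes $d$ and $1$, such that
$$\sum_\ell\big(\|A_\ell-A_\ell^\circ\|+\|V_\ell+I\|\big)\le r .$$
Transposes are never conjugated. For such a perturbation put
$$\epsilon_\ell=\|A_\ell\|+\|V_\ell+I\|,\qquad q=\sum_\ell\epsilon_\ell^2=O(1/L+r^2),\qquad S=\sum_\ell(A_\ell+A_\ell^\top).$$

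**Lemma 5.1.** Let $1/L$ and $r$ be small. Apply an $r$-perturbation to a real input with any number $n$ of tokens, where $\|x_i\|\le K$ and $\frac1n\sum_i y_i^2\le K^2$. Then every token stays within distance $7K^6$ of its initial value, and
$$Z_L=\mathcal R_S(Z_0)+O(q),\qquad \mu_L=O(\epsilon_L).$$

### 5.2 Equivalence to a convex problem

By exchangeability, the error on the query is close to the mean square of the label row after the last layer. Lemma 5.1 identifies this with the ridge objective.

**Lemma 5.2.** If $1/L$ and $r$ are small, every $r$-perturbation satisfies
$$2\mathcal L=F(S)+O(q+N^{-1/2}).$$

### 5.3 From the loss to the trajectory

Lemma 5.2 holds for complex weights, so Cauchy's estimate turns it into an estimate of the gradient in every layer. This avoids a direct analysis of backpropagation. Convexity of $F$ then makes the errors accumulate linearly in time, which keeps all bounds polynomial.

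Every layer receives almost the same gradient with respect to $A_\ell$. When $\beta$ is large, the early layers have almost no effect on the training prompts, yet they learn the same matrix $B_t$ as the others. These are the layers that handle very large covariates at test time.

## 6 Conclusion and future work

We showed that training a deep softmax attention network on one covariate distribution can produce a distribution-free learner of linear models. The failure of one-layer transformers under covariate shift is therefore not inherent in training on a fixed distribution. In deep networks it depends on the initialization.

Our analysis has limits. The initialization is structured, and the keys initially ignore the labels. The value matrices are trained but move little, and each softmax operates near its linearization. We have not optimized the polynomial exponents. It would be useful to treat unstructured random initializations, causal masks and MLP blocks, and to determine how much robustness survives when a network of fixed depth is trained forever.

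## Appendix A. Proof of Theorem 4.1

### A.1 The Riccati map

The identity $I+\mathcal R_S(Z)S'=(I+ZS)^{-1}(I+Z(S+S'))$ gives
$$\mathcal R_{S'}\circ\mathcal R_S=\mathcal R_{S+S'}$$
whenever the inverses exist. For real $Z,S\succeq0$,
$$0\preceq\mathcal R_S(Z)=Z^{1/2}(I+Z^{1/2}SZ^{1/2})^{-1}Z^{1/2}\preceq Z,\qquad (I+ZS)^{-1}=I-\mathcal R_S(Z)S.\tag{A.1}$$
So $(I+ZS)^{-1}=O(1)$ when $\|Z\|,\|S\|\le2K^3$. By a Neumann series this persists for complex pairs within a small distance of such a pair. On that neighborhood, $\mathcal R$ is holomorphic and its first two derivatives are $O(1)$.

The bottom-right entry of $\mathcal R_B(Z)$ is $Z_{yy}-\alpha^\top B(I+\Sigma B)^{-1}\alpha$. For $B\succ0$ this equals the minimum in the definition of $F$. Hence
$$F(B)=\mathbb E[\mathcal R_B(Z)]_{yy},$$
which defines the extension of $F$. Differentiating gives (4.1). Matrix inversion is convex on positive definite matrices, so the first formula in (A.1) shows that $F$ is convex on the symmetric matrices $B\succ-I/(2K^2)$.

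### A.2 Proof of Lemma 5.1

**Step 1: One layer.** Suppose that the tokens entering layer $\ell$ have moved by at most $7K^6$. Their covariates and their average norm are then $O(1)$. Token $i$ gives token $j$ the attention weight
$$\tfrac1n\big(1+\tilde x_j^\top A_\ell x_i+O(\epsilon_\ell^2)\big).$$
In particular the softmax denominators do not vanish. The weighted average of the tokens is $\mu_{\ell-1}+Z_{\ell-1}A_\ell e_i+O(\epsilon_\ell^2)$. Here $A_\ell e_i$ involves only the covariates. Multiplying by $V_\ell$, adding $e_i$ and centering gives
$$\mu_\ell=O(\epsilon_\ell),\qquad \tilde e_i^{\,\ell}=(I-Z_{\ell-1}A_\ell)\tilde e_i^{\,\ell-1}+O(\epsilon_\ell^2),\qquad Z_\ell=\mathcal R_{A_\ell+A_\ell^\top}(Z_{\ell-1})+O(\epsilon_\ell^2).\tag{A.2}$$

**Step 2: Products of the linearized layers are polynomially bounded.** Let $S_k$ be the $k$th partial sum of $S$, and let $S_k^\circ$ be the same sum for the regular network. Put $Z_k^\circ=\mathcal R_{S_k^\circ}(Z_0)$, so that $0\preceq Z_k^\circ\preceq Z_0\preceq2K^2I$. Define
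$$\Phi_{m,k}=(I-Z^\circ_{m-1}A^\circ_m)\cdots(I-Z^\circ_kA^\circ_{k+1}),\qquad\Phi_{m,m}=I .$$

We show that $\|\Phi_{m,k}-I\|\le3K^5$ by induction on $m-k$. For every $i$,
$$(I-Z^\circ_{i-1}A_i^\circ)Z_{i-1}^\circ(I-Z^\circ_{i-1}A_i^\circ)^\top=Z_i^\circ+O(L^{-2}).$$
For $j>k$, iterating this and using the induction hypothesis gives $\Phi_{m,j}Z_j^\circ\Phi_{m,j}^\top=Z_m^\circ+O(1/L)$. Therefore $\|\Phi_{m,j}(Z_j^\circ)^{1/2}\|^2\le3K^2$. Since $Z_{j-1}^\circ=Z_j^\circ+O(1/L)$, we get $\|\Phi_{m,j}Z_{j-1}^\circ\|\le3K^2$. The claim now follows from
$$\Phi_{m,k}-I=-\sum_{j=k+1}^m\Phi_{m,j}Z^\circ_{j-1}A_j^\circ .$$
This formula also shows that $\Phi_{m,k}-I$ has zero last column.

**Step 3: Induction over layers.** Suppose that, through layer $m-1$, the tokens have moved by at most $7K^6$ and each $Z_j$ is close enough to $Z_j^\circ$ for Appendix A.1 to apply. By the composition rule and (A.2), for $j\le m$,
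$$\mathcal R_{S_m-S_j}(Z_j)-\mathcal R_{S_m-S_{j-1}}(Z_{j-1})=O(\epsilon_j^2).$$
Summing over $j$ gives $Z_m=\mathcal R_{S_m}(Z_0)+O(q)=Z_m^\circ+O(r+q)$. The constants do not depend on $m$.

We may thus replace $Z_{j-1}A_j$ by $Z_{j-1}^\circ A_j^\circ$ in (A.2), with errors whose sum over $j\le m$ is $O(r+q)$. By Step 2,
$$\tilde e_i^{\,m}=\Phi_{m,0}\,\tilde e_i^{\,0}+O(r+q).\tag{A.3}$$
Token $i$ has therefore moved by at most $3K^5\cdot2K+\|\mu_0\|+\|\mu_m\|+O(r+q)\le7K^6$. This closes the induction. ∎

### A.3 Proof of Lemma 5.2

The covariates and the attention weights do not depend on the labels. So the network maps the label row $y$ to $y\Pi$, where the $n\times n$ matrix $\Pi$ depends only on the covariates and the weights.

Apply Lemma 5.1 to the label row $(0,\dots,0,\sqrt n)$. It gives $\Pi_{nn}=1+O(n^{-1/2})$.

Next let $u=y\Pi$, where $y$ includes the hidden label $y_n$. The actual input has a zero in place of $y_n$, so
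$$\hat y_{\rm query}-y_n=-u_n+y_n(\Pi_{nn}-1)=-u_n+O(n^{-1/2}),$$
and $u_n=O(1)$. The network commutes with permutations of the tokens. By exchangeability and Lemma 5.1, applied to the full sequence,
$$\mathbb Eu_n^2=\mathbb E\,\frac1n\sum_iu_i^2=\mathbb E[Z_L]_{yy}+O(\epsilon_L^2)=F(S)+O(q).\qquad∎$$

### A.4 Proof of parts (b) and (c)

By (4.1), $\dot B\succeq0$. Also $\int_0^t\|\dot B\|_F^2\le F(0)\le R^2$. So $B_t$ exists for all time and $\|B_t\|_F\le R\sqrt t$.

Let $b=\lambda_{\min}(B_t)$, with unit eigenvector $u$. The function $b$ is locally Lipschitz, and $\dot b=u^\top\dot Bu=\mathbb E(u^\top z)^2$ for almost every $t$. When $\Sigma$ is invertible, $\hat w=\Sigma^{-1}z+Bz$. Hence, in all cases,
$$\lambda_{\min}(\Sigma)\,|u^\top\hat w|\le\|z\|+R^2b\,|u^\top z| .$$
Squaring and taking expectations gives $\gamma\le2\operatorname{tr}\dot B+2R^4b^2\dot b$. Integrating,
$$\gamma t\le2R\sqrt{dt}+\tfrac23R^4b^3 .$$
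For $t\ge t_0$ the first term on the right is at most $\gamma t/3$. This proves (b).

For (c), put $D=t^{-1/3}B_t$ and $D_*=(3\Omega)^{1/3}$. Then $t\dot D=-D/3+g_t(D)$, where
$$g_t(D)=-t^{2/3}\nabla F(t^{1/3}D)=\mathbb E\big[(D+t^{-1/3}\Sigma^{-1})^{-1}\hat w\hat w^\top(D+t^{-1/3}\Sigma^{-1})^{-1}\big].$$
By dominated convergence, $g_t(D_*)\to D_*^{-1}\Omega D_*^{-1}=D_*/3$. By convexity, $\langle g_t(D)-g_t(D_*),D-D_*\rangle\le0$. Therefore
$$t\,\frac{d}{dt}\|D-D_*\|_F\le-\tfrac13\|D-D_*\|_F+o(1),$$
and $D\to D_*$. ∎

### A.5 Proof of part (a) for gradient flow

**Step 1: An invariant subspace.** Let $J=\mathrm{diag}(I_d,-1)$. Conjugating every weight matrix by $J$ and flipping the labels changes the sign of the prediction. By Assumption 3.2, this conjugation preserves $\mathcal L$. So the gradient at block-diagonal weights is block diagonal.

For such weights, the bottom-right entries of $W_\ell^K$ and $W_\ell^Q$ enter only through their product. When both vanish, so do their gradients. The flow therefore stays block diagonal, and $W^K_\ell$, $W^Q_\ell$ and $A_\ell$ remain $d\times d$ matrices.

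**Step 2: The gradient.** For $t\le K$, part (b) shows that the matrices $A_\ell^\circ=\omega_\ell B_t/2$ define a regular network. Fix $r_0=K^{-C_1}$ such that Lemmas 5.1 and 5.2 apply to $2r_0$-perturbations. We work up to the first time $t\le K$, if there is one, at which some layer violates
$$\|A_\ell-\omega_\ell B_t/2\|+\|V_\ell+I\|<\omega_\ell r_0 .\tag{A.4}$$
Until then, $\epsilon_\ell=O(1/L)$ for all $\ell$.

Perturb one $A_\ell$ or one $V_\ell$ by a complex matrix of the allowed shape and of norm at most $\delta\le r_0$. The result is a $2r_0$-perturbation with $q=O(\delta^2)$. By Lemma 5.2, the function $2\mathcal L-F(S)$ is $O(\delta^2)$ on this ball. It is holomorphic there, being an expectation of uniformly bounded holomorphic functions. Cauchy's estimate bounds its derivative at the center by $O(\delta)$. Thus
$$g_\ell:=\nabla_{A_\ell}\mathcal L=\nabla F(S)+O(\delta),\qquad\nabla_{V_\ell}\mathcal L=O(\delta).$$

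**Step 3: The motion of the weights.** By the chain rule,
$$\dot W_\ell^Q=-\frac1{2\nu}W^K_\ell g_\ell,\qquad\dot W_\ell^K=-\frac1{2\nu}W_\ell^Qg_\ell^\top .$$
This is a linear system whose coefficients are $O(1/L)$, since $\nu\ge L$. For $t\le K$ it gives $W_\ell^K=\kappa_\ell(I_d+O(1/L))$ and $W_\ell^Q=\kappa_\ell\,O(1/L)$. Therefore
$$\dot A_\ell=-\frac1{2\nu}\Big((W_\ell^K)^\top W_\ell^Kg_\ell+g_\ell(W_\ell^Q)^\top W_\ell^Q\Big)=-\frac{\omega_\ell}2\big(\nabla F(S)+O(\delta)\big).\tag{A.5}$$
In the same way, $W_\ell^P$ and $W_\ell^V$ move by $O(\delta/\nu)$. Hence $V_\ell+I=O(\delta\omega_\ell)$.

**Step 4: Comparison with $B_t$.** Summing (A.5) and its transpose gives $\dot S=-\nabla F(S)+O(\delta)$. By (A.4), $S$ lies in the region where $F$ is convex, so
$$\frac12\frac d{dt}\|S-B_t\|_F^2\le O(\delta)\,\|S-B_t\|_F .$$
Thus $S=B_t+O(\delta)$. Substituting into (A.5) and integrating gives $A_\ell=\omega_\ell(B_t/2+O(\delta))$.

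For $C_0$ large enough, these bounds make the left side of (A.4) at most $\omega_\ell r_0/2$. So (A.4) is never violated on $[0,K]$. ∎

### A.6 Proof of part (a) for SGD

The loss of a pair has the symmetry used in Step 1, so the same subspace is invariant. We again stop at the first violation of (A.4).

By Lemma 5.1, the loss of a single prompt is $O(1)$ on all $2r_0$-perturbations. Cauchy's estimate with radius $r_0$ shows that the stochastic gradients $\hat g_\ell$ in $A_\ell$ and $\hat g_\ell'$ in $V_\ell$ are $O(1)$. As in Step 3, one step then changes $A_\ell$ and $V_\ell$ by
$$-\frac{\eta\omega_\ell}{2}\big(\hat g_\ell+O(1/L)\big)\qquad\text{and}\qquad-\frac{\eta}{\nu}\big(\hat g_\ell'+O(1/L)\big).$$

The stopped partial sums of $\eta(\hat g_\ell-g_\ell)$ and $\eta(\hat g'_\ell-\nabla_{V_\ell}\mathcal L)$ are martingales with at most $K/\eta$ increments of size $O(\eta)$. Apply the maximal Azuma inequality and a union bound over layers and entries. With probability $0.99$, all these sums are $O(\sqrt{\eta\log L})=O(\delta)$.

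Remove their contribution from $S$ and interpolate linearly in time. The resulting curve $\bar S=S+O(\delta)$ satisfies $\dot{\bar S}=-\nabla F(\bar S)+O(\delta)$. Step 4 now applies. ∎

## Appendix B. Proof of Theorem 4.2

Write $B=B_t$ and $\tau_\ell=\sum_{k\le\ell}\omega_k$. For a matrix $Q$ with spectrum in $[0,\infty)$, we use the formula
$$(I+Q)^{-1/2}=\frac1\pi\int_0^1(I+uQ)^{-1}\frac{du}{\sqrt{u(1-u)}} .\tag{B.1}$$

### B.1 Bounded prompts of any length

By Theorem 4.1, the network is an $O(\delta)$-perturbation of the regular network with $A_\ell^\circ=\omega_\ell B/2$.

Let $\Psi(\tau)=(I+\tau Z_0B)^{-1/2}$. By (A.1) and (B.1), $\Psi$ and its first two derivatives are $O(1)$ on $[0,1]$. Also $\Psi'=-\frac12\mathcal R_{\tau B}(Z_0)B\Psi$. Thus
$$\Psi(\tau_\ell)=(I-Z_{\ell-1}^\circ A_\ell^\circ)\Psi(\tau_{\ell-1})+O(L^{-2}).$$
Step 2 of Appendix A.2 gives $\Phi_{L,0}=\Psi(1)+O(1/L)$. By (A.3) and the bound on $\mu_L$, each column of $E_L$ is within $O(\delta)$ of the corresponding column of
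$$(I+Z_0B)^{-1/2}\tilde E_0=\tilde E_0(I+G)^{-1/2}=E_0(I-H).$$
The query label in $E_0$ is zero, so the bottom-right entry is $-\sum_{j\le M}H_{nj}y_j$. This proves case (i).

### B.2 Exponentially large covariates

Here the errors must be measured relative to the size of the tokens.

**Lemma B.1.** Let $U$ be any real matrix and $U'=U(I+\Delta)+\Delta'$, where $\|\Delta\|,\|\Delta'\|\le\zeta\le1/4$. For an absolute constant $c$,
$$\|(I+U'^\top U')^{-1/2}-(I+U^\top U)^{-1/2}\|\le c\,\zeta .$$

*Proof.* Fix $u\in[0,1]$ and a vector $v$, and put $v'=(I+\Delta)v$. The vectors $(v,\sqrt u\,U'v)$ and $(v',\sqrt u\,Uv')$ differ by at most $2\zeta\|v\|$. So
$$(I+\Delta)^\top(I+uU^\top U)(I+\Delta)$$
lies between $(1-2\zeta)^2$ and $(1+2\zeta)^2$ times $I+uU'^\top U'$ in the semidefinite order.

Invert these inequalities. The matrices $(I+uU^\top U)^{-1}$ and $(I+uU'^\top U')^{-1}$ have norm at most one, so they differ by at most $c\zeta$. Now apply (B.1). ∎

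We have $\gamma\le R^4$, because $\lambda_{\min}(\Sigma)\|\hat w\|\le\|\alpha\|\le R^2$. Theorem 4.1(b) therefore gives $K^{-2}I\preceq B\preceq K^2I$. Put $s_\ell=e^{\beta(\ell/L-1)}\le1$, so that
$$s_\ell/L\le\omega_\ell\le(1+\beta)s_\ell/L .$$
Let $U_\ell=B^{1/2}\tilde X_\ell/\sqrt n$ and $G_\ell=U_\ell^\top U_\ell$, and let $\bar x_\ell$ be the mean covariate. We prove by induction that
$$a_\ell:=\sqrt{s_\ell}\,\|U_\ell\|\le3K,\qquad\sqrt{s_\ell}\,\|\bar x_\ell\|\le24K^3 .\tag{B.2}$$
Both bounds hold for $\ell=0$, with $a_0\le K$. Since $n\le K^2$, the first implies $\sqrt{s_\ell}\|\tilde X_\ell\|\le3K^3$.

**Step 1: One layer.** Assume (B.2) through layer $\ell-1$. The scores in layer $\ell$ are then $O(1/L)$, so its attention matrix is
$$T=\tfrac1n\mathbf 1\mathbf 1^\top+\tfrac1n\tilde X_{\ell-1}^\top A_\ell X_{\ell-1}+O(L^{-2}).$$
By Theorem 4.1(a), $TP=\frac12\omega_\ell G_{\ell-1}+O(\delta/L)$, and $\omega_\ell G_{\ell-1}=O(1/L)$.

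Since $\mathbf 1^\top TP=0$, the centered tokens satisfy
$$\tilde E_\ell=\tilde E_{\ell-1}(I-TP)+(V_\ell+I)\tilde E_{\ell-1}TP .$$
The covariate rows of the last term are $O(\delta\omega_\ell s_\ell^{-1/2}/L)=O(\delta/L)$. On the label row, $V_\ell$ acts as a scalar. Hence
$$\begin{aligned}U_\ell&=U_{\ell-1}(I+\omega_\ell G_{\ell-1})^{-1/2}(I+\Delta)+\Delta',\\ \tilde y_\ell&=\tilde y_{\ell-1}(I+\omega_\ell G_{\ell-1})^{-1/2}(I+\Delta''),\end{aligned}\tag{B.3}$$
where the three error matrices have norm at most $\zeta=O(\delta/L)$.

**Step 2: Closing the induction.** Write $a=a_{\ell-1}$. Using $\omega_\ell\ge s_\ell/L$,
$$s_\ell\big\|U_{\ell-1}(I+\omega_\ell G_{\ell-1})^{-1/2}\big\|^2\le\frac{a^2}{e^{-\beta/L}+a^2/L}\le\max\{a^2,\beta\}.$$
So $a_\ell\le(1+\zeta)\max\{a_{\ell-1},K\}+\zeta$. Since $L\zeta\le1/2$, iterating from $a_0\le K$ gives $a_\ell\le3K$.

Each column of $T$ is a probability vector, so
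$$\|\bar x_\ell\|\le\|V_\ell+I\|\,\|\bar x_{\ell-1}\|+\|V_\ell\|\,\|\tilde X_{\ell-1}\|\le\tfrac14\|\bar x_{\ell-1}\|+2\|\tilde X_{\ell-1}\| .$$
Together with $s_\ell\le4s_{\ell-1}$, this proves (B.2).

**Step 3: The output.** By (B.3), $\tilde y_\ell=O(1)$ for all $\ell$. Put
$$Y_\ell=\tilde y_\ell\big(I+(1-\tau_\ell)G_\ell\big)^{-1/2}.$$
If the errors in (B.3) were zero we would have $Y_\ell=Y_{\ell-1}$, because
$$(I+\omega G)\big(I+uG(I+\omega G)^{-1}\big)=I+(\omega+u)G .$$
Lemma B.1, applied with $U'=\sqrt{1-\tau_\ell}\,U_\ell$, therefore gives $Y_\ell-Y_{\ell-1}=O(\delta/L)$. Summing,
$$\tilde y_L=Y_L=Y_0+O(\delta)=y_0(I-H)+O(\delta),$$
where $y_0$ is the input label row.

Finally, each layer multiplies the mean label by $O(\delta/L)$ and adds $O(1/L)$ to it, because $\tilde y\mathbf 1=0$ and $T=\mathbf 1\mathbf 1^\top/n+O(1/L)$. The final mean label is thus $O(1/L)$. This proves case (ii). ∎

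## Appendix C. Proof of Theorem 4.3

Let $y$ and $f$ now denote the column vectors $(y_i)_{i\le n}$ and $(f(x_i))_{i\le n}$, including the query. Put
$$\xi=y-f,\qquad \rho=(I-H)y,\qquad v_i=H_{ii}y_i .$$
Then $y_i-\sum_{j\ne i}H_{ij}y_j=\rho_i+v_i$. By exchangeability, the predictor in Theorem 4.2 has risk $\mathbb E\|\rho+v\|^2/n$.

Since $0\preceq H\preceq I$ and $H$ has rank at most $d+1$,
$$\|v\|^2\le(d+1)Y^2,\qquad\langle v,\xi\rangle\le2(d+1)Y^2 .$$

Take coordinates in an orthonormal eigenbasis of $G$ that contains $\mathbf 1/\sqrt n$. Let $k_j$ and $c_j$ be the eigenvalues of $G$ and $I-H$, and let $s_j=\sqrt{1-c_j^2}$. Set $\psi_j=f_j/\sqrt{k_j}$ if $k_j>0$, and $\psi_j=0$ otherwise.

The vector $Pf=\tilde X^\top w$ lies in the range of $G$. It follows that $c_jf_j=s_j\psi_j$ for every $j$, and that
$$\|\psi\|^2=w^\top\tilde XG^+\tilde X^\top w\le n\,w^\top B_t^{-1}w .$$
Thus $\rho_j=c_j\xi_j+s_j\psi_j$. Define $\chi_j=s_j\xi_j-c_j\psi_j$. Direct calculation gives
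$$\|\rho\|^2+\|\chi\|^2=\|\xi\|^2+\|\psi\|^2,\qquad \rho_j-\xi_j=\frac{s_j}{1+c_j}(\psi_j-\chi_j).$$

The second identity implies $\|\rho-\xi\|\le\|\psi\|+\|\chi\|$. Hence $2\langle v,\rho-\xi\rangle\le2\|v\|^2+\|\psi\|^2+\|\chi\|^2$. Therefore
$$\begin{aligned}\|\rho+v\|^2&=\|\rho\|^2+2\langle v,\rho-\xi\rangle+2\langle v,\xi\rangle+\|v\|^2\\&\le\|\xi\|^2+2\|\psi\|^2+3\|v\|^2+2\langle v,\xi\rangle\\&\le\|\xi\|^2+2n\,w^\top B_t^{-1}w+7(d+1)Y^2 .\end{aligned}$$
Divide by $n$, take expectations and apply Theorem 4.1(b).

The risk of this predictor is also at most $4K^2$, since $\|\rho\|,\|v\|\le\|y\|$. So by Theorem 4.2, replacing it by the network changes the risk by $O(\delta)$. ∎

## Appendix D. Proof of Theorem 4.5

In this appendix, constants may depend on $\Lambda$, $p$, $c$ and the time horizon, but not on $L$.

**Step 1: Long prompts.** For fixed $L$, the prediction is a polynomial in $\theta$, the query and $E_0E_0^\top/n$. As $N\to\infty$, the coefficients of the polynomial $\mathcal L(\theta)$ converge. So the gradient flows converge on bounded time intervals, and we may work with the limiting loss.

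Rotate so that $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Changing the sign of any one of the $d+1$ token coordinates preserves the training distribution. As in Appendix A.5, all weights stay diagonal and the scores ignore the labels. Write $A_\ell=\mathrm{diag}(a_{\ell1},\dots,a_{\ell d})$ and $V_\ell=-\mathrm{diag}(p_{\ell1},\dots,p_{\ell d},v_\ell)$.

After layer $\ell$, covariate $i$ has some variance $\lambda_{\ell i}$. A context label equals $\sum_i\rho_{\ell i}w_ix^{(i)}$, where $x^{(i)}$ is the original $i$th coordinate. Starting from $\lambda_{0i}=\lambda_i$ and $\rho_{0i}=1$,
$$\lambda_{\ell i}=\lambda_{\ell-1,i}(1-p_{\ell i}a_{\ell i}\lambda_{\ell-1,i})^2,\qquad\rho_{\ell i}=\rho_{\ell-1,i}(1-v_\ell a_{\ell i}\lambda_{\ell-1,i}).$$
The prediction is $\sum_i(1-\rho_{Li})w_ix^{(i)}_{\rm query}$, and $2\mathcal L=\sum_i\lambda_i\rho_{Li}^2$.

**Step 2: Large depth.** Let $\epsilon_\ell=\|A_\ell\|+\|V_\ell-V_\ell(0)\|$. Up to local errors $O(\epsilon_\ell^2)$, the recursion is Euler's method with steps $2a_{\ell i}$ for
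$$\frac{d\lambda}{db}=-p\lambda^2,\qquad\frac{d\rho}{db}=-\frac{\lambda\rho}2 .$$
The solution is $\rho=(1+p\lambda_ib)^{-1/(2p)}$, read as $e^{-\lambda_ib/2}$ when $p=0$.

Put $b_i=2\sum_\ell a_{\ell i}$. The discrete Grönwall inequality gives
$$2\mathcal L=\sum_i\lambda_i(1+p\lambda_ib_i)^{-1/p}+O\Big(\sum_\ell\epsilon_\ell^2\Big).$$
This holds for complex diagonal perturbations, of sufficiently small total size, of networks with $V_\ell=V_\ell(0)$ and $a_{\ell i}=b_i^\circ/(2L)$. It is uniform as $b_i^\circ$ ranges over a compact subset of $\{b\ge0:1+p\lambda_ib>0\}$.

The leading term is convex in $(b_1,\dots,b_d)$ because $p>-1$. Steps 2–4 of Appendix A.5 therefore apply with this term in place of $F$. They give $2La_{\ell i}(t)\to b_i(t)$ and $L\|V_\ell(t)-V_\ell(0)\|\to0$, uniformly in $\ell$, where
$$\dot b_i=\lambda_i^2(1+p\lambda_ib_i)^{-1-1/p},\qquad b_i(0)=0 .\tag{D.1}$$

**Step 3: Long training.** If $p\ge0$, the right side of (D.1) is positive and bounded on $[0,\infty)$. Hence $b_i\to\infty$.

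If $-1/2\le p<0$, the exponent $1/|p|-1$ is at least one. The right side is then Lipschitz up to its zero at $1/(|p|\lambda_i)$. So $b_i$ increases to that value without reaching it.

In both cases the trajectory stays in a compact set of the kind required by Step 2 on bounded time intervals, and the limiting training loss tends to zero.

A test prompt obeys the recursion of Step 1 with $c\lambda_i$ in place of $\lambda_i$. As $L\to\infty$, its residual factors tend to $(1+pc\lambda_ib_i(t))^{-1/(2p)}$. As $t\to\infty$, these tend to $0$ if $p\ge0$, and to $(1-c)^{1/(2|p|)}$ if $p<0$ and $c\le1$. ∎
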